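# The Stability Limit of Time-Reparameterized Samplers for Discrete Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete flow matching (DFM) with a uniform source can revise every token at every step. In the logarithmic time used by the TR-CIE sampler of Fu and Fan, its intensities are at most one and its horizon is infinite. We ask whether a sampler with a fixed step $h$, given enough steps, repairs its own mistakes and reaches the support of the data. For sequences of length $D$ and $h\le 1/(10D)$, we prove that it does so for every target. For larger steps, Euler $\tau$-leaping and TR-CIE can stay far from the support for $e^{\Omega(hD)}$ steps, even with the exact posterior. This determines the largest universally stable step to be $1/D$, up to a logarithmic factor, when the vocabulary has at least $D$ symbols. For polynomially larger vocabularies, the same threshold holds up to polylogarithmic factors for the ordinary run from uniform noise. For every fixed $h\le1$, a vocabulary of constant size suffices to keep that run invalid for exponentially many steps in $D$.

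## 1 Introduction

Discrete diffusion and flow models generate a sequence by simulating a continuous-time Markov chain (Campbell et al., 2022; Gat et al., 2024). To save function evaluations, samplers update many coordinates independently in each step. Two updates may then contradict each other. A common argument for the uniform source is that later steps can undo such contradictions.

Fu and Fan (2026) simulate the chain in the time $\tau=-\ln(1-\kappa_t)$, where $\kappa_t$ is the interpolation schedule. This cancels the factor that makes the intensities diverge, and is proposed as a remedy for terminal stiffness. Their TR-CIE sampler takes equal steps in $\tau$ and extrapolates the intensities from cached outputs.

On this grid, the step size and the number of steps can be chosen separately. One can fix $h$ and keep going. If bounded intensities meant that the problem was no longer stiff, a moderate $h$ would bias the output but would soon produce a valid sequence. We show that this can fail badly, and we determine how small $h$ must be to prevent it.

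### 1.1 Related Work

**Convergence of discrete samplers.** Dmitriev et al. (2026a) prove an $\tilde O(D/\epsilon)$ step bound for $\tau$-leaping in uniform diffusion, with a matching lower bound for that algorithm. Wan et al. (2026) analyze DFM samplers with steps of order at most $1/D$ and give a one-step lower bound in path divergence. Fu and Fan (2026) bound the divergence of TR-CIE on a fixed horizon, with constants that depend on $D$. Dmitriev et al. (2026b) and Chen and Wang (2026) obtain bounds for other samplers in terms of dual total correlation. These works measure accuracy. They do not determine what happens when an inaccurate sampler is allowed to continue.

**Lower bounds for parallel generation.** Feng et al. (2025) show that masked diffusion can need $\Omega(D)$ steps to produce a sequence in the support. We adopt their notion of validity. Chen and Wang (2026) prove an $\tilde\Omega(\sqrt D)$ query bound for uniform diffusion with an approximate oracle. Our lower bounds concern specific samplers, but they are exponential and use the exact posterior. We know of no earlier superpolynomial lower bound for these samplers.

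**Stability of leaping methods.** Explicit $\tau$-leaping is unstable for chemical systems with fast reactions (Rathinam et al., 2003). Synchronous updating can also make threshold networks oscillate (Goles and Olivos, 1980). In our setting no rate is large, and the rates cannot be chosen freely, since they must be posterior marginals of a single distribution.

### 1.2 Contributions

We study Euler $\tau$-leaping and TR-CIE together, on an unbounded horizon.

- We prove stability for every target and every initial condition when $h\le1/(10D)$.
- We construct mixtures of product distributions that trap the sampler for $e^{\Omega(hD)}$ steps. A binary version is unstable once $h\gg(\ln D)/\sqrt D$.
- We show that the ordinary run from uniform noise enters such traps.

### 1.3 Notation

States lie in $[V]^D$, with $D,V\ge2$. We write $x^d$ for a coordinate and $\mathrm d_H$ for Hamming distance. The target is $\mu$, its support is $\mathcal C$, and a state is *valid* if it belongs to $\mathcal C$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines.

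## 2 Preliminaries

### 2.1 Discrete Flow Matching in Logarithmic Time

At time $\tau$, each token of $Y\sim\mu$ is independently replaced by a uniform symbol with probability $e^{-\tau}$. Put $\zeta=V(e^\tau-1)$. The posterior of $Y$ given the noisy state $x$ is

$$\nu_\tau(y\mid x)\propto\mu(y)(1+\zeta)^{-\mathrm d_H(x,y)}.\tag{1}$$

The DFM chain changes $x^d$ to $s\ne x^d$ with intensity $g^d_\tau(s;x)=\nu_\tau(Y^d=s\mid x)$. Started from uniform noise, it has the same marginals as the noisy state (Gat et al., 2024). It is therefore invalid at time $\tau$ with probability at most $De^{-\tau}$.

Suppose that $\mu$ is a mixture and that $\pi=\bigotimes_d\pi_d$ is one of its components. By (1), the posterior weight of $\pi$ is proportional to its prior weight times $\prod_d(1+\zeta\pi_d(x^d))$. Within that component,

$$\mathbb P(Y^d=s\mid x,\pi)=\frac{\pi_d(s)}{1+\zeta\pi_d(x^d)},\qquad s\ne x^d.\tag{2}$$

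### 2.2 Sampling Algorithms

Fix $h\in(0,1]$ and $\omega\in[0,\frac12]$. Let $\tau_n=\tau_0+nh$ and $u_{n,d,s}=g^d_{\tau_n}(s;x_n)\,\mathbb I(s\neq x_n^d)$. The estimated cumulative intensities are

$$\Lambda_{0,d,s}=hu_{0,d,s},\qquad \Lambda_{n,d,s}=h\big[(1+\omega)u_{n,d,s}-\omega u_{n-1,d,s}\big]_+\quad(n\ge1).\tag{3}$$

Each channel $(d,s)$ receives an independent Poisson number of events with mean $\Lambda_{n,d,s}$. A coordinate with exactly one event moves to the corresponding symbol. Every other coordinate stays.

The choice $\omega=0$ is Euler $\tau$-leaping. The choice $\omega=\frac12$ is TR-CIE on its uniform grid, with floor zero and an inactive upper clamp. The *standard run* has $\tau_0=0$ and uniform $x_0$.

## 3 Method

**The contest target.** We use the symbols $\mathbb Z_m$. There are $K$ *cells*, each made of $M$ *blocks* of $b$ coordinates, and a *clock* of $\lceil\varepsilon Kb\rceil$ further coordinates. A sample is drawn as follows.

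1. Draw a *stage* $t\in\mathbb Z_m$. Stage $0$ has probability $1-1/m$, and the others are equally likely.
2. In each cell, choose one block uniformly and fill it with $t$. Fill the other coordinates of the cell uniformly from $\mathbb Z_m\setminus\{t\}$.
3. Set each clock coordinate to $t-1$ with probability $1/(m-1)$, and to $t$ otherwise.

Given $t$, all choices are independent. Appendix B.2 fixes the parameters.

**Why the sampler circulates.** Suppose that the posterior favors stage $t$ and that the symbol $t$ is rare in the current state. In most cells all $M$ blocks are then tied. The exact chain writes one copy of $t$, which breaks the tie. When $hb$ is large, the sampler writes copies into many blocks at once. Most of them contradict stage $t$, whichever block is chosen.

Those copies are acceptable under stage $t+1$, and the copies written on the clock single out that stage. The posterior therefore moves to $t+1$, where the blocks are tied again. Old symbols are overwritten before their turn returns, so the cycle repeats.

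## 4 Theoretical Analysis

**Assumptions.** The sampler is (3), with the exact posterior and any $\omega\in[0,\frac12]$. It is *trapped for $T$ steps* if, with probability at least $0.9$, every $x_n$ with $1\le n\le T$ is invalid. Proofs appear in Appendix B.

### 4.1 The Stability Threshold

**Theorem 4.1.** Let $h\le1/(10D)$ and $\tau_*=100+3\ln(DV)$. For every target and every initial pair $(\tau_0,x_0)$,

$$\sum_{n:\,\tau_n\ge\tau_*}h\,\mathbb E\,\mathrm d_H(x_n,\mathcal C)\le CD.$$

In particular, the expected number of invalid iterates in the entire infinite run is at most $C(D+\ln V)/h$.

The bound does not involve the smallest probability of the target. The next theorem shows that the restriction on $h$ is essentially necessary.

**Theorem 4.2.** Let $\tau_0\ge C\ln(2/h)$.

1. If $hD\ge C\ln D$ and $V\ge Ch^{-1}\ln(2/h)$, some target and initial state trap the sampler for $e^{chD}$ steps, at distance at least $cD$ from $\mathcal C$.
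2. If $E:=h^2D/\ln(2/h)\ge C\ln D$, some binary target and initial state trap the sampler for $e^{cE}$ steps.

When $V\ge D$, the first condition in part 1 implies the second.

**Corollary 4.3.** Let $D\le V\le D^{O(1)}$. The expected number of invalid iterates, maximized over targets and initial conditions, is $O(D^2)$ at $h=1/(10D)$. It is superpolynomial in $D$ whenever $hD/\ln D\to\infty$.

### 4.2 Instability of the Standard Run and Remarks

An adversarial initial state is not needed.

**Theorem 4.4.** The following statements hold for the standard run.

1. Fix $h$ and $V\ge(2/h)^C$. There is $c'=c'(h,V)>0$ such that, for all large $D$, some target traps the sampler for $e^{c'D}$ steps, at distance at least $c'D$ from $\mathcal C$.
2. If $V\ge D^{10}$ and $hD\ge(\ln V)^{2C}$, some target traps the sampler for $\exp\big(hD/(\ln V)^C\big)$ steps.

Thus, for $V=D^{10}$, the threshold for the standard run is also $1/D$, up to polylogarithmic factors.

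**Remark 4.5 (The source of stiffness).** Reparameterization bounds the intensity of each coordinate. The total intensity can nevertheless remain of order $D$ at arbitrarily late times, because the sampler creates violations as fast as it removes them. Extrapolation does not prevent this. The channels that matter at step $n$ were almost inactive at step $n-1$, so (3) essentially multiplies their intensities by $1+\omega$.

**Remark 4.6 (Imperfect outputs).** The trap uses only the inequalities (R1)–(R3) below. Part 1 of Theorem 4.4 therefore persists, with other constants, if each network output is multiplied by an arbitrary factor in $[\frac12,2]$ and a floor $\varepsilon_0\le1/V$ is applied.

## 5 Conclusion

Logarithmic time removes the divergence of the DFM intensities, but a stability restriction remains. For large vocabularies, its worst-case scale is one expected move per step over the whole sequence. Well above that scale, the ability to revise tokens can sustain errors for exponentially long, although the exact chain is valid by time $O(\ln D)$.

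# Appendix

## A Discussions and Future Work

These are worst-case results. The targets depend on $h$, the constants are large, and we do not claim that trained language models fall into these traps.

Corollary 4.3 leaves a logarithmic gap. For binary targets we only locate the threshold between orders $1/D$ and $(\ln D)/\sqrt D$, and our trap uses a chosen initial condition. Nonuniform grids and samplers with several evaluations per step are not covered.

## B Proofs

### B.1 Proof of Theorem 4.1

Let $\alpha_n=\ln(1+V(e^{\tau_n}-1))$, and let $n_*$ be the first index with $\tau_n\ge\tau_*$. For $n\ge n_*$ we have $\alpha_n\ge\tau_n\ge100$ and $0\le\alpha_{n+1}-\alpha_n\le2h$. Define the free energy

$$F_n(x)=-\ln\sum_y\mu(y)e^{-\alpha_n\mathrm d_H(x,y)}\in[0,D\alpha_n].$$

Put $r_n=\sum_{d,s}u_{n,d,s}$ and $\Lambda_n=\sum_{d,s}\Lambda_{n,d,s}$. Then $r_n$ is the posterior mean of $\mathrm d_H(x_n,Y)$, so $\mathrm d_H(x_n,\mathcal C)\le r_n\le D$. Also $\Lambda_n\le\frac32hD\le0.15$.

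**Change of state.** Each Poisson event increases $F_n$ by at most $\alpha_n$. Call a channel *strong* if $u_{n,d,s}\ge e^{-\alpha_n/2}$. A single move on channel $(d,s)$ multiplies the sum defining $F_n$ by at least $e^{\alpha_n}u_{n,d,s}$. On a strong channel, it therefore lowers $F_n$ by at least $\alpha_n/2$.

The other channels have total cumulative intensity $\Lambda'\le\frac32hDVe^{-\alpha_n/2}$. Conditionally on the past,

$$\begin{aligned}\mathbb E[F_n(x_{n+1})-F_n(x_n)]&\le\alpha_n\Lambda_n-\tfrac32\alpha_n(\Lambda_n-\Lambda')e^{-\Lambda_n}\\&\le-\tfrac14\alpha_n\Lambda_n+3\alpha_nhDVe^{-\alpha_n/2}.\end{aligned}$$

The last term sums to at most $C$ over $n\ge n_*$.

**Change of time.** The free energy is concave in $\alpha$, and its derivative is the posterior mean distance. Hence $F_{n+1}(x_{n+1})-F_n(x_{n+1})$ is at most $2hr_n$ if the state stays, and at most $2hD\le1$ otherwise. Its conditional mean is at most $2hr_n+\Lambda_n$.

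**Summation.** For finite $T$, set

$$X=\sum_{n=n_*}^T\alpha_nh\,\mathbb Er_n,\qquad X'=\sum_{n=n_*}^T\alpha_n\mathbb E\Lambda_n.$$

The two estimates give $0.24X'\le D\alpha_{n_*}+0.02X+C$.

Summing (3) over channels gives $hr_n\le\Lambda_n+\frac13hr_{n-1}$, where $r_{-1}=0$. Since $\alpha_n\le\frac32\alpha_{n-1}$ for $n>n_*$, this implies $X\le2X'+\alpha_{n_*}$. Therefore $X\le CD\alpha_{n_*}$. Use $\alpha_n\ge\alpha_{n_*}$ and let $T\to\infty$.

The second assertion follows because $n_*\le1+\tau_*/h$. ∎

### B.2 Parameters and Regular Processes

Let $A$ be a large absolute constant and let $\varrho\ge1$ be a parameter. Choose constants $C_1,C_2,C_3$ in this order, each sufficiently large. In Lemmas B.2 and B.3, the constants $c,C$ depend only on $A$. Set

$$a_0=\lceil Ah^{-1}\ln(C_1\varrho)\rceil+2,\qquad\varepsilon=(2\varrho)^{-C_2},\qquad\eta=(2\varrho)^{-C_3},$$

$$M=\lceil\eta^{-1}\rceil,\qquad b=\lceil\eta^{-2}h^{-1}\rceil,\qquad W=\lceil\eta^{-1}Mb\ln(Mb)\rceil.$$

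We require $m\ge m_0:=\lceil\eta^{-2}MbWh\rceil$. Then $a_0<W<m$.

Given $D'$ coordinates, take $K=\lfloor D'/(2Mb)\rfloor$. Unused coordinates are independent and uniform under the target and play no role. Write $L=hKb$, so that $K\le\eta^2L$. For an absolute constant $C_4$,

$$m_0\le(2\varrho)^{C_4}h^{-1}\ln(2/h),\qquad\eta K\ge(2\varrho)^{-C_4}hD'-1.\tag{4}$$

Step $n$ takes $x_n$ to $x_{n+1}$. Indices used as symbols are read modulo $m$. A cell is *clean* at step $n$ if it contains no symbol $n$. A coordinate is *resting* if $n=0$ or it did not change at step $n-1$.

A process is *regular* if $x_0$ is uniform over symbols in $\mathbb Z_m$ and, at each step $n$, the coordinates move independently given the past, subject to the following bounds.

- **(R1)** Each coordinate stays with probability at least $e^{-Ah}$. It moves to any given $s\neq n$ with probability at most $Ah/m$.
- **(R2)** A coordinate of a clean cell moves to $n$ with probability at most $Ah/M$. If it is resting, this probability is at least $h/(AM)$.
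- **(R3)** A resting clock coordinate holding neither $n-1$ nor $n$ moves to $n$ with probability at least $h/A$.

A move at step $n$ to a symbol other than $n$ is called *stray*. We use two standard ways of bounding exponential moments.

**Lemma B.1.** In a regular process the following hold.

1. If $X$ counts moves whose conditional probabilities total at most $p$, then $\mathbb Ee^{vX}\le\exp((e^v-1)p)$ for $v\ge0$.
2. Consider distinct cells, or distinct clock coordinates, and nonnegative functions $\phi_k$ of their trajectories in a time window. Given the past, $\mathbb E\prod_k\phi_k\le\prod_k\sup\mathbb E\phi_k$. Each supremum is over evolutions of that group alone that satisfy (R1)–(R3).

*Proof.* For part 1, use $1+(e^v-1)q\le\exp((e^v-1)q)$ for each coordinate and condition successively.

For part 2, the constraints on a group depend only on its own history. Let $v_k(i)$ be the supremum of the conditional mean of $\phi_k$, given that history up to time $i$. Each $v_k$ is a supermartingale under any permitted transitions. The groups move independently given the past, so $\prod_kv_k(i)$ is also a supermartingale. ∎

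### B.3 Symbol Counts

Let $N_{n,k,j}(s)$ count the copies of $s$ in block $j$ of cell $k$ in $x_n$. Let $R_n(s)$ count the copies on the clock. Define

$$N_n(s)=\sum_{k,j}N_{n,k,j}(s),\qquad G_n(s)=\sum_k\max_jN_{n,k,j}(s).$$

Call $s$ *young* at time $n$ if $s=n-a$ for some $1\le a\le\min(a_0,n)$. Put $\sigma=e^{-Aha_0}\ge c(C_1\varrho)^{-A^2}$.

**Lemma B.2.** For a regular process and each $n\ge1$, the following hold with probability at least $1-Cme^{-\eta K}$.

- **(P1)** $N_n(n)\le C\eta L$, and $G_n(s)\le C\eta L$ for every $s$.
- **(P2)** $N_n(s)\ge c\sigma L$ for every young $s$.
- **(P3)** $R_n(s)\le C\varepsilon L$ for every $s$, and $R_n(s)\le C\varepsilon L/(C_1\varrho)$ if $s$ is not young.
- **(P4)** $R_n(n-1)\ge c\varepsilon L$.

*Proof.* Let $J$ be the window of steps $\max(0,n-W)\le i<n$. Its indices are distinct modulo $m$. Each estimate below fails with probability at most $Ce^{-\eta K}$ for a fixed symbol. A union bound over symbols then completes the proof.

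**Symbols outside the window.** Suppose that $s$ is not an index in $J$. We claim, also for $n=0$, that

$$\mathbb P\big(N_n(s)>2\eta K\big)\le e^{-\eta K}.\tag{5}$$

In one cell, the count is at most $U+U'$. Here $U$ counts stray moves to $s$ during $J$, and $U'$ counts coordinates that hold $s$ throughout $J$. The conditional probabilities for $U$ total at most $MbWAh/m\le A\eta^2$. Hence $\mathbb Ee^{2U}\le e^{C\eta^2}$.

If $n<W$, the uniform initial law gives $\mathbb Ee^{2U'}\le e^{7Mb/m}\le e^{C\eta^2}$.

Now let $n\ge W$. Let $S$ count stray moves in the cell during $J$ to symbols that are indices in $J$. Their conditional probabilities total at most $A\eta^2W$, so $\mathbb P(S\ge W/4)\le e^{-W/8}$.

The cell starts the window with at most $Mb$ distinct symbols. It is therefore unclean at no more than $Mb+S$ steps of $J$. If $S<W/4$, at least $W/2$ steps after the first are clean. By (R2), the probability that $S<W/4$ and that $q$ specified coordinates never move is at most

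$$e^{-qhW/(2AM)}\le(Mb)^{-3q}.$$

Expanding $e^{2U'}$ over subsets of coordinates gives

$$\mathbb Ee^{2U'}\le e^{2Mb-W/8}+\big(1+7(Mb)^{-3}\big)^{Mb}\le e^{C\eta^2}.$$

In both cases, Cauchy–Schwarz gives $\mathbb Ee^{U+U'}\le e^\eta$ for every permitted evolution. Lemma B.1, together with independence of the initial cells when $n<W$, gives $\mathbb Ee^{N_n(s)}\le e^{\eta K}$. This proves (5).

It follows that (P1) holds for these symbols, which include $n$. Also, at any specified step, at most $2\eta K$ cells are unclean, except with probability $e^{-\eta K}$.

**Symbols inside the window.** Let $s=i\in J$. Then $G_n(s)$ is at most the sum of three terms:

- the count $N_i(i)$;
- the number of later stray moves to $s$ in the cells;
- $\sum_k\max_jB_{k,j}$, where $B_{k,j}$ counts moves to $s$ at step $i$ in block $j$ of cell $k$.

The first two are each at most $2\eta K$, by (5) and Lemma B.1. Given the past, $\mathbb E\exp(\max_jB_{k,j})$ is at most $Me^{2Ahb/M}$ for a clean cell and at most $Me^{2Ahb}$ for any cell. By Markov's inequality, the third term is at most

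$$K\ln M+2AL/M+4A\eta L+\eta K\le C\eta L.$$

This completes (P1).

**Young symbols.** Let $s=i\in J$ be young. By (R1) and Chernoff's bound, at least a fraction $e^{-A}/2$ of the cell coordinates are resting at step $i$. At most a fraction $2\eta$ lie in unclean cells.

Each resting coordinate of a clean cell moves to $s$ with probability at least $h/(AM)$. It then stays at each step with probability at least $e^{-Ah}$. Coupling these events to independent uniform variables shows that $N_n(s)$ dominates a binomial variable with mean at least $c\sigma L$. Chernoff's bound gives (P2). The failure probability is as stated because $L\ge K/\eta^2$.

**The clock.** A clock coordinate can hold $s$ at time $n$ in three ways.

- It held $s$ throughout $J$. This has probability at most $1/m$ if $n<W$, and at most $e^{-(W-3)h/A}$ otherwise.
- It made a stray move to $s$ during $J$. This has probability at most $AWh/m$.
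- It moved to $s$ at step $n-a\in J$, where $s=n-a$, and stayed. By (R1) and (R3), this has probability at most $Ah\,e^{-(a-2)_+h/A}$.

The first two bounds total at most $\eta h$. The overall probability is thus at most $2Ah$, and at most $2Ah/(C_1\varrho)$ if $s$ is not young. Lemma B.1 gives the corresponding binomial moment bounds, and Chernoff's bound gives (P3). This argument also applies at time zero.

Finally, let $i=n-1$. At least a fraction $e^{-A}/2$ of the clock is resting at step $i$. A resting coordinate holding $i-1$ or $i$ already held that symbol at time $\max(i-1,0)$, when neither was young. By (P3), these coordinates form a fraction at most $C/C_1$ of the clock. Applying (R3) and Chernoff's bound to the other resting coordinates gives (P4). ∎

### B.4 Closing the Cycle

Write $\alpha=\ln(1+\zeta)$ and $\beta=\ln(1+\zeta/(m-1))$, so that $\beta\le\alpha\le\beta+\ln m$. Up to a term independent of $s$, the log-likelihood of stage $s$ at $x_n$ is

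$$S_n(s)=\alpha'R_n(s)+\beta R_n(s-1)-\beta N_n(s)+\sum_k\ln\Big(\frac1M\sum_je^{(\alpha+\beta)N_{n,k,j}(s)}\Big),\tag{6}$$

where $\alpha'=\ln\big(1+\zeta\frac{m-2}{m-1}\big)\le\alpha$. The last sum lies between $0$ and $2\alpha G_n(s)$.

We say that stage $n$ *dominates* if its posterior probability at time $n$ is at least $1-1/m$.

**Lemma B.3.** Assume (P1)–(P4) and $K\ge1$. Then $\mathrm d_H(x_n,\mathcal C)\ge Kb/2$, and $S_n(s)-S_n(n)\le C\alpha L$ for all $s$. If also $\beta\ge(\ln m)/\varrho$ and all stage weights are at least $m^{-3}$, the stages other than $n$ have total posterior probability at most $m^{-2}$.

*Proof.* A valid sequence of stage $s$ has a full block of $s$ in every cell. Its distance from $x_n$ is therefore at least $Kb-G_n(s)\ge Kb/2$. The second assertion follows directly from (6), (P1) and (P3).

For the last assertion, note that $\alpha\le2\varrho\beta$. By (P1) and (P4), $S_n(n)\ge c_0\beta\varepsilon L$ for a constant $c_0>0$.

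If $s$ is young, then

$$S_n(s)\le\beta L\big(C\varrho\varepsilon+C\varrho\eta-c\sigma\big)\le0.$$

If $s\ne n$ is not young, then neither is $s-1$, and

$$S_n(s)\le\beta L\big(C\varepsilon/C_1+C\varrho\eta\big)\le\tfrac12c_0\beta\varepsilon L.$$

The gap is at least $\frac12c_0\beta\varepsilon L\ge6\ln m$, since $L\ge\eta^{-2}$. The other stages thus have total probability at most $m\cdot m^3\cdot m^{-6}$. ∎

**Lemma B.4.** Suppose that stage $n$ dominates at time $n$ and, if a cached output is used, that stage $n-1$ dominated at time $n-1$. Then step $n$ of the sampler satisfies (R1)–(R3).

*Proof.* By (2), $u_{n,d,s}\le\frac1{m-1}+\frac1m\le\frac3m$ for $s\ne n$. The same bound applies to the cached value $u_{n-1,d,n}$.

Given stage $n$, the chosen block of a clean cell has a uniform posterior. In such a cell,

$$(1-1/m)/M\le u_{n,d,n}\le1/M+1/m,$$

so $h/(2M)\le\Lambda_{n,d,n}\le3h/M$. For the clock coordinates in (R3), equation (2) similarly gives $\Lambda_{n,d,n}\ge h/2$.

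The total cumulative intensity of a coordinate is at most $3h/2$. It therefore stays with probability at least $e^{-3h/2}$, and it moves to $s$ with probability between $e^{-3/2}\Lambda_{n,d,s}$ and $\Lambda_{n,d,s}$. ∎

**The trapping estimate.** Suppose that step $0$ is regular and that $\beta\ge(\ln m)/\varrho$ at all times $n\ge1$. If step $1$ uses a cached output, suppose also that stage $0$ dominates at time $0$.

From the first time $n\ge1$ at which stage $n$ fails to dominate, replace each step $i\ge n$ by an Euler step for the target conditioned on stage $i$. Lemma B.4 shows that the modified process is regular. If (P1)–(P4) hold at times $1,\dots,T$, Lemma B.3 shows that the replacement has not occurred by time $T$. Hence the original sampler satisfies

$$\mathbb P\big(\mathrm d_H(x_n,\mathcal C)\ge Kb/2\text{ for all }1\le n\le T\big)\ge1-CTme^{-\eta K}.\tag{7}$$

### B.5 Proof of Theorem 4.2

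**Part 1.** Take $\varrho=1$, $m=m_0\le V$ and $D'=D$. The target uses $m$ of the $V$ symbols, and a sampler started within these symbols stays within them. At times $\tau\ge5\ln m$, we have $\beta\ge\tau\ge\ln m$.

Draw a uniform state and apply one Euler step for the target conditioned on stage $0$. Start the actual sampler from the result, with an empty cache, and label its first step as step $1$. Equations (4) and (7) prove the claim for this random initial state. By averaging, some deterministic initial state also works.

**Part 2.** We encode symbols as syndromes of the Hamming code (Hamming, 1950). Take $\varrho=1$ and $m=2^l\in[m_0,2m_0)$, and identify the symbols with $\mathbb F_2^l$ by any bijection.

Replace each coordinate by $m-1$ bits indexed by the nonzero vectors. The symbol represented by a bit string $z$ is $\operatorname{syn}(z)=\sum_{i:z_i=1}i$. To sample the binary target, draw a contest sequence of length $D'=\lfloor D/(m-1)\rfloor$ and choose each representing string uniformly.

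Let $\lambda=(1+\zeta)^{-1}$, which is at most $m^{-5}$ for $\tau\ge5\ln m$. Define

$$Z_v=\sum_{e:\,\operatorname{syn}(e)=v}\lambda^{|e|}.$$

Invertible linear maps permute the nonzero vectors transitively, so $Z_v$ has a common value $Z_*$ for all $v\ne0$. The posterior of the represented sequence is therefore exactly (1), with $1+\zeta$ replaced by $Z_0/Z_*$.

Patterns of weight at least two contribute at most $2m^2\lambda^2$ in total. Consequently $Z_0/Z_*\ge m^5/2$, and the resulting $\beta$ is at least $\ln m$. Moreover, given its syndrome, the error pattern has minimum weight except with probability $2m^{-3}$. The intensity of bit $i$ thus differs by at most $2m^{-3}$ from that of the symbol $\operatorname{syn}(z)+i$.

We now verify Lemma B.4 for the represented symbols. The cumulative intensities of a string total at most $2h$. Each is at most $5h/m$, except possibly for the bit $i_*$ that leads to symbol $n$. If the represented coordinate is resting, the cached intensity of $i_*$ is at most $4/m$. Considering no event, or exactly one event at $i_*$, gives all the required lower bounds.

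For the upper bounds, let $e$ be the set of flipped bits. The bits flip independently, each with probability at most $1/2$. For every $v$,

$$\begin{aligned}\mathbb P\big(\operatorname{syn}(e)=v,\ e\not\subseteq\{i_*\}\big)&\le\frac{5h}m\sum_{i\ne i_*}\mathbb P\big(\operatorname{syn}(e\setminus\{i\})=v+i\big)\\&\le\frac{10h}m\sum_i\mathbb P\big(\operatorname{syn}(e)=v+i\big)\le\frac{10h}m.\end{aligned}$$

If the string already represents $n$, omit $i_*$ from this calculation. Thus (R1)–(R3) hold, and the proof of part 1 applies to the represented sequence. Since $hD'\ge ch^2D/\ln(2/h)$, the claim follows. ∎

### B.6 Proof of Theorem 4.4

**Part 1.** Take $m=V$, $\varrho=(\ln V)/h$ and $D'=D$. The hypothesis on $V$ ensures $m\ge m_0$. At time zero the posterior equals the prior, so stage $0$ dominates. At all later times, $\beta\ge\tau_n\ge h=(\ln m)/\varrho$. Now apply (4) and (7).

**Part 2.** Take $m=V$, $\varrho=\ln V$ and $D'=\lfloor D/(\ln V)^2\rfloor$. The hypotheses ensure that $D$ is large and $m\ge m_0$. The last assertion of Lemma B.3 applies from step $n_1=\lceil1/h\rceil\le D$ onward. To advance the stages before then, we add $\lfloor D/2\rfloor$ *starter* coordinates.

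*The target.* Let $Q$ be a large constant and $\rho=V^{-1/2}$. Reserve distinct marker symbols $(i,a)$, for $0\le i<n_1$ and $a\in[Q]$, and one more marker $\star$.

Introduce a phase $p\in\{0,\dots,n_1\}$. If $p<n_1$, the stage equals $p$, and one tag $a\in[Q]$ is drawn uniformly. If $p=n_1$, every stage is allowed. Give phase $0$ probability $1-1/V$, and divide the rest equally among the other allowed phase–stage pairs. Each pair has weight at least $V^{-3}$.

Given these variables, the starter coordinates are independent of each other and of the contest. Their common law puts

- mass $2\rho$ on each marker $(p-1,\cdot)$;
- mass $\rho$ on each marker $(i,\cdot)$ with $i<p-1$;
- the remaining mass on $(p,a)$, or on $\star$ if $p=n_1$.

*The starter's evolution.* Call the run *orderly* as long as the following hold.

1. No starter coordinate initially holds a marker, and each moves at most once.
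2. A starter move at step $i$ goes to some $(i,a)$ if $i<n_1$, and to $\star$ otherwise.
3. For $i<n_1$, the number $d_i$ of starter moves lies in $[chD,ChD]$, with at most $ChD/Q$ moves to any one tag. These constants do not depend on $Q$.

Let $\alpha_i$ be the value of $\alpha$ at time $i$. Consider the condition

$$\mathbb P\big(p\ne\min(i,n_1)\mid x_i\big)\le e^{-\alpha_i}/V,\tag{8}$$

where the probability is taken under the posterior. It holds at $i=0$. We first bound the probability that the run ceases to be orderly while (8) holds.

For $i<n_1$, no marker $(i,\cdot)$ is yet present, so the tag has a uniform posterior given phase $i$. At an unmoved coordinate, each channel $(i,a)$ then has cumulative intensity in $[h/(2Q),2h/Q]$. For $i\ge n_1$, the channel $\star$ has cumulative intensity at least $h/2$. A constant fraction of the starter remains unmoved through step $n_1$, with exponentially high probability. Chernoff's bound gives item 3, with failure probability at most $Cn_1Qe^{-chD/Q}$.

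By (2), an unmoved coordinate violates item 2 with probability at most $Ch(n_1Q\rho+1/V)$ per step. It remains unmoved for at most $C/h$ steps in expectation. A moved coordinate moves again at step $i\ge1$ with probability at most

$$Ch\left(\frac1{\rho V(e^{ih}-1)}+\frac{e^{-\alpha_i}}V\right).$$

Sum these bounds over coordinates and over all steps, and add the probability of an initial marker. The total is at most $CQD^2/\sqrt V$. The overall failure probability is therefore below $0.05$.

*Propagation of (8).* Suppose that the run is orderly up to time $n\ge1$ and that (P1)–(P4) hold. Put

$$p_n=\min(n,n_1),\qquad\ell=\ln(1+\zeta\rho),\qquad\ell'=\ln(1+2\zeta\rho)-\ell.$$

Since $\zeta\rho\ge h\sqrt V\ge V^{0.4}$, we have $\ell\ge0.4\ln V$, $\alpha\le3\ell$ and $\frac12\le\ell'\le1$. With $d_{-1}=0$, the starter log-likelihoods are

$$\begin{array}{ll}\text{at least }\ \ell\sum_{i<p_n}d_i+\ell'd_{p_n-1}&\text{for phase }p_n,\\[2pt]\text{exactly }\ \ell\sum_{i<p_n}d_i&\text{for phases }p>p_n,\\[2pt]\text{at most }\ \ell\sum_{i<p}d_i+\ell'd_{p-1}+C\alpha hD/Q&\text{for phases }p<p_n.\end{array}$$

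For large $Q$, phase $p_n$ exceeds every earlier phase by $c\alpha hD$. It exceeds every later phase by $chD$. Later phases exist only when $\tau_n<1$, and then $\alpha\le2\ln V$. In either case the gap is at least $c\alpha hD/\ln V$.

By Lemma B.3, the contest favors any stage over stage $n$ by at most $C\alpha L\le C\alpha hD/(\ln V)^2$. The pair with phase $p_n$ and stage $n$ thus exceeds every pair of another phase by at least $\alpha+6\ln V$ in log-likelihood. There are at most $2V$ pairs, each of prior weight at least $V^{-3}$. This proves (8) at time $n$.

If $n<n_1$, condition (8) implies that stage $n$ dominates. If $n\ge n_1$, the same conclusion follows from (8) and Lemma B.3 applied within the last phase.

Lemma B.4 and the distance bound use only the conditional law of the contest given its stage, which is unchanged. The stopping argument for (7) therefore applies, with an additional failure probability of $0.05$. Finally, (4) gives $\eta K\ge hD/(\ln V)^{C'}$ for an absolute constant $C'$. Taking the constant $C$ in the theorem sufficiently large completes the proof. ∎
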